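# Federated Learning with Side Information: Total Communication Polynomial in the KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication is a central cost in federated learning (FL). When the server and the clients share a distribution $p$ as side information, a client can convey a sample from its own distribution $q$ at a cost of about $D_{KL}(q\|p)$. This prices a single message. During training, however, no party knows which distribution is good. We show that, for convex losses, the KL divergence controls the cost of the *entire training run*. If $p$ is log-concave, the clients can match the loss of every $q$ with $D_{KL}(q\|p)\le k$ using a number of bits that is polynomial in $k$, polylogarithmic in the accuracy, and **independent of the number of model parameters**. The cost is $\tilde O(k^3)$ bits per client for Lipschitz losses and $\tilde O(k^5)$ for arbitrary nonnegative convex losses, including hard constraints. A second protocol covers discrete side information. Without convexity, or without interaction, exponentially many bits in $k$ are necessary.

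## 1 Introduction

Most compression methods in FL reduce the number of bits per model parameter. Isik et al. (2024) proposed a different unit of account. They observed that the server and the clients often share a global distribution $p$, and that a client's update is often a sample from a nearby distribution $q$. Their scheme, KLMS, sends this sample by importance sampling at a cost of about $D_{KL}(q\|p)$. They identify this divergence as the fundamental cost of a round.

We ask whether it is also the fundamental cost of learning. Suppose that some distribution within divergence $k$ of $p$ has small loss on the pooled data. How many bits are needed to find an equally good model?

A shared list of $e^{O(k)}$ samples from $p$ typically contains such a model, so a single client could send its index. With two clients, nobody knows the index, and finding it can be as hard as set disjointness. Convexity allows cutting-plane methods, but these use about $d^2$ bits for a model with $d$ parameters.

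We show that poly$(k)$ bits suffice, whatever $d$ is. Our protocol, Steered Localization with Side Information (SLSI), keeps a global distribution that all parties know. In each epoch, it searches a random simplex with $O(k)$ vertices. If the search fails, the clients jointly hold a direction that points toward the good models. They publish a very noisy copy of it, and everyone tilts the global distribution accordingly. The noise is arranged to look like a Bayesian observation, so it barely affects the mass of the good models.

The contributions are:

1. A dimension-free protocol for **every** log-concave $p$, with no assumption of smoothness or of similarity between clients (Theorem 4.1).
2. A convex-distance inequality for all log-concave measures, which explains why $O(k)$ vertices suffice (Theorem 4.3).
3. A dimension-free protocol beyond log-concavity, covering the discrete product distributions used by KLMS (Theorem 4.4).
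4. Lower bounds showing the role of each hypothesis (Theorem 5.1).

## 2 Related Work

**Importance Sampling:** Sending a sample at a cost near the KL divergence is studied by Harsha et al. (2007), Chatterjee and Diaconis (2018), and Havasi et al. (2019). Isik et al. (2024) and Egger et al. (2025) apply it to FL. These results price messages whose distribution the sender already knows.

**Communication-Efficient Optimization:** For general convex problems at high accuracy, Tsitsiklis and Luo (1987) and Vempala et al. (2020) use $\tilde O(d^2)$ bits per client; see also Ghadiri et al. (2024). Acharya et al. (2019) obtain communication logarithmic in $d$. They need linear models or specific norm bounds, and their cost is polynomial in the inverse accuracy.

**Random Subspaces:** Larsen et al. (2022) explain training in random subspaces through Gordon's escape theorem. For Gaussian $p$, that theorem and Gaussian concentration imply that a random subspace of dimension $O(k)$ meets a given convex set of measure $e^{-k}$. The Gaussian case is thus accessible by classical tools. Comparing a general log-concave vector with a Gaussian loses a factor $\sqrt{\log d}$, which is sharp (see Brazitikos, 2026, and the references there). We avoid this loss by updating the side information during training.

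**Log-Concave Geometry:** Our update is a steered version of Eldan's (2013) stochastic localization. We use the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture (Bizeul et al., 2026). Theorem 4.3 is in the spirit of Talagrand's (1995) convex-distance inequality, and its proof starts from a transport estimate in the form used by Cordero-Erausquin (2017). We also borrow the small-ball method (Mendelson, 2015) and accuracy certificates for cutting planes (Nemirovski et al., 2010).

## 3 Preliminaries

**The learning problem.** Client $n\in[N]$ holds a lower semicontinuous convex loss $F_n:\mathbb R^d\to[0,\infty]$. Let
$$F=\frac1N\sum_{n=1}^N F_n,\qquad F^*=\inf\{\mathbb E_qF:\ D_{KL}(q\|p)\le k\}.$$
All parties know $p$, $k\ge1$ and $\varepsilon\in(0,1]$. The losses are scaled so that $F^*\le1$. A protocol *solves the problem* if, with probability at least $2/3$, it outputs $\hat x$ with
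$$F(\hat x)\le F^*+\varepsilon .$$

**Communication.** As in KLMS, all parties share randomness. The cost per client is the worst-case number of bits that the client sends or receives during the whole run. Local computation is unrestricted. Logarithms are natural.

**Log-concave distributions.** A density $e^{-V}$ is *log-concave* if $V$ is convex. It is *isotropic* if it has mean zero and identity covariance. It is *regular* if $V$ is smooth and $aI\preceq\nabla^2V\preceq a'I$ for some $a,a'>0$. We write $\gamma=\mathcal N(0,I)$, and $\nu|_K$ for $\nu$ conditioned on $K$.

A distribution has *Poincaré constant* at most $\psi^2$ if $\operatorname{Var}f\le\psi^2\,\mathbb E|\nabla f|^2$ for all locally Lipschitz, square-integrable $f$. By Theorem 1.1 of Bizeul et al. (2026), one universal $\psi\ge1$ works for every isotropic log-concave distribution. Our bounds are polynomial in $\psi$, so the earlier estimate $\psi^2=O(\log d)$ of Klartag (2023) would cost only polylogarithmic factors.

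## 4 Steered Localization with Side Information (SLSI)

### 4.1 SLSI for Log-Concave Side Information

The good models form the convex set $K=\{F\le F^*\}$, which has mass $e^{-O(k)}$ under $p$. SLSI maintains a global log-concave distribution $\nu$, initially close to $p$. It runs $O(k)$ epochs, each in coordinates that make $\nu$ isotropic.

**Step 1 at the server and clients (side information):** Using the shared randomness, everyone draws $O(k)$ points from a *dictionary distribution* determined by $\nu$. With the mean of $\nu$, these points span a simplex.

**Step 2 at the server and clients (search):** The parties run the center-of-gravity method on this simplex. They either query a good model or obtain a direction $v$ that approximately separates the simplex from $K$. Each client holds an additive share of $v$.

**Step 3 at the server and clients (steering):** The clients send inner products of their shares with $O(k^2)$ shared Gaussian vectors. The server broadcasts the signs of the sums, and everyone multiplies $\nu$ by the same Gaussian factor.

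Each unsuccessful epoch increases $\log\nu(K)$ by a constant in expectation. This can continue for only $O(k)$ epochs. Appendix A gives the pseudocode.

**Theorem 4.1.** *Let $p$ be any log-concave density on $\mathbb R^d$. Let $G\in[1,\infty]$ be a known bound on the Lipschitz constants of the $F_n$ in the norm $|\operatorname{Cov}(p)^{-1/2}x|$, where $G=\infty$ is allowed. Put*
$$L=\log(2Nk/\varepsilon)+\min\{k,\log G\}.$$
*Then SLSI solves the problem with $O(k^3L^2)$ bits per client. The implied constant is universal.*

See Appendix B for the proof. Taking each $F_n$ to be zero on a convex set and infinite elsewhere gives an exact statement.

**Corollary 4.2.** *If client $n$ holds a closed convex set $C_n$, $p$ is log-concave, and $p(\bigcap_nC_n)\ge e^{-k}$, then $O(k^3(k+\log N)^2)$ bits per client suffice to find a point of $\bigcap_nC_n$ with probability $2/3$.*

### 4.2 A Dictionary of Size $O(k)$

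A convex set of mass $e^{-k}$ can lie at distance of order $k$ from a typical sample, as the exponential distribution shows. The next theorem reduces this distance to order $\sqrt k$ by translating the set and smoothing the sample.

Let $X\sim\nu$, and let $\Upsilon$ be $X$ plus independent standard Gaussian noise. Let $S_\Upsilon$ be the Brenier (optimal transport) map from $\gamma$ to the conditional law of $X$ given $\Upsilon$. Define
$$Z(\xi)=\mathbb E_\Upsilon\,S_\Upsilon(\xi).$$
The *dictionary distribution* of $\nu$ is the law of $Z=Z(\xi)$ for $\xi\sim\gamma$.

**Theorem 4.3.** *Let $\nu$ be regular, isotropic and log-concave, and put $c_0=\frac14(\psi^2+2)^{-2}$.*

*(i) $\mathbb EZ=0$, and $\mathbb E\langle v,Z\rangle_+\ge c_0|v|$ for every $v$.*

*(ii) Let $K$ be closed and convex with $\nu(K)=e^{-\kappa}>0$, and let $b$ be the mean of $\nu|_K$. There is a $K$-valued random vector $Y=Y(\xi)$ with*
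$$\mathbb EY=b,\qquad \mathbb E|Z-(Y-b)|^2\le8\kappa .$$

### 4.3 Examples, and Discrete Side Information

**Continuous distributions:** Theorem 4.1 covers the Gaussian distribution used in SGLD-KLMS, Laplace priors, and uniform distributions on convex bodies. It also covers any log-concave posterior left by an earlier task.

**Discrete distributions:** The global distributions in FedPM-KLMS, QSGD-KLMS and SignSGD-KLMS are products over finite alphabets. For such distributions we replace log-concavity by concentration.

**Theorem 4.4.** *Let $p$ be any distribution on $\mathbb R^d$ such that $p*\gamma$ has Poincaré constant at most $\psi_p^2$. If the $F_n$ are $G$-Lipschitz in the Euclidean norm, with $G\ge1$, then the problem can be solved with $\operatorname{poly}(k,\psi_p,G,1/\varepsilon,\log N)$ bits per client.*

Every product distribution on $[0,1]^d$ qualifies, with $\psi_p^2=4/3$. Indeed, $-\nabla^2\log(p*\gamma)=I-\operatorname{Cov}(X\mid\Upsilon)\succeq\frac34I$, and the Brascamp–Lieb inequality applies. The competing distribution $q$ need not be a product.

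## 5 Lower Bounds

In parts (a), (b) and (d) below, the clients hold sets, as in Corollary 4.2.

**Theorem 5.1.** *The following hold for large $k$.*

*(a) For every density $p$, even one client with a convex set needs $\Omega(k)$ bits.*

*(b) **Without convexity:** two clients with arbitrary closed sets need $\Omega(e^k)$ bits, for $p$ uniform on $[0,1]$.*

*(c) **Without log-concavity:** for a Bernoulli product $p$ and some $\varepsilon=\Theta(e^{-k/2})$, two clients with convex $1$-Lipschitz losses need $\Omega(e^k)=\Omega(\varepsilon^{-2})$ bits.*

*(d) **Without interaction:** two clients with convex sets who each send one simultaneous message need $\Omega(e^{k/3})$ bits, for $p$ uniform on a box in $\mathbb R^3$.*

By (a) and Corollary 4.2, the cost of finding a common point lies between $k$ and a polynomial in $k$ and $\log N$, for every log-concave $p$ in every dimension. By (c), the polynomial dependence on $1/\varepsilon$ in Theorem 4.4 is necessary.

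## 6 Discussion & Conclusion

For convex losses and log-concave side information, the KL divergence determines the communication needed for training up to a polynomial, and the model size plays no role. Three limitations remain. The optimal exponent of $k$ is open. We bound communication only and make no claim about running time. Finally, the theorems do not cover the deep networks in the experiments of Isik et al. (2024). By Theorem 5.1(b), a guarantee for such models must use additional structure.

## References

- Acharya, De Sa, Foster, Sridharan (2019). Distributed learning with sublinear communication. ICML.
- Bizeul, Klartag, Lehec (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- Bobkov, Gentil, Ledoux (2001). Hypercontractivity of Hamilton–Jacobi equations. J. Math. Pures Appl.
- Brazitikos (2026). A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.
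- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys.
- Cattiaux, Guillin (2006). On quadratic transportation cost inequalities. J. Math. Pures Appl.
- Chatterjee, Diaconis (2018). The sample size required in importance sampling. Ann. Appl. Probab.
- Cordero-Erausquin (2017). Transport inequalities for log-concave measures, quantitative forms, and applications. Canad. J. Math.
- Egger, Bitar, Wachter-Zeh, Weinberger, Gündüz (2025). BiCompFL: Stochastic federated learning with bi-directional compression. arXiv:2502.00206.
- Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA.
- Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff, Ye (2024). Improving the bit complexity of communication for distributed convex optimization. STOC.
- Grünbaum (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math.
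- Harsha, Jain, McAllester, Radhakrishnan (2007). The communication complexity of correlation. CCC.
- Havasi, Peharz, Hernández-Lobato (2019). Minimal random code learning. ICLR.
- Isik, Pase, Gündüz, Koyejo, Weissman, Zorzi (2024). Adaptive compression in federated learning via side information. AISTATS.
- Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica.
- Kolesnikov (2011). Mass transportation and contractions. arXiv:1103.1479.
- Kremer, Nisan, Ron (1999). On randomized one-round communication complexity. Comput. Complexity.
- Larsen, Fort, Becker, Ganguli (2022). How many degrees of freedom do we need to train deep networks: a loss landscape perspective. ICLR.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms.
- Mendelson (2015). Learning without concentration. J. ACM.
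- Nemirovski, Onn, Rothblum (2010). Accuracy certificates for computational problems with convex structure. Math. Oper. Res.
- Razborov (1992). On the distributional complexity of disjointness. Theoret. Comput. Sci.
- Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS.
- Tsitsiklis, Luo (1987). Communication complexity of convex optimization. J. Complexity.
- Vempala, Wang, Woodruff (2020). The communication complexity of optimization. SODA.
- Verdú (2010). Mismatched estimation and relative entropy. IEEE Trans. Inf. Theory.

## Appendix A: SLSI Pseudocode

**Parameters.**
$$\bar k=24k,\quad W=8\psi\bar k,\quad \eta=\frac{c_0}{216},\quad T=\Big\lceil\frac{\bar k}{\eta^2}\Big\rceil,\quad r=\Big\lceil\frac{512\bar k}{c_0^2}\Big\rceil,$$
$$m=\lceil2W^2\rceil+160T,\quad \delta=\frac{\eta}{\sqrt m},\quad M=\min\Big\{4N^2e^{\bar k},\frac{2G}\delta\Big\},$$
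$$R=8W\sqrt{N(r+m)T},\quad H=N+MR,\quad \rho=\frac{\varepsilon}{64mWT},\quad \beta=\frac\rho{4H}.$$

Clients round every number they send to the nearest multiple of $\rho$. The run jumps to its output step if a number exceeds $(r+1)H/\beta$ in absolute value, or if an epoch exceeds $1+3r\log(1/\beta)$ queries.

**Initialization.** Fix a regular log-concave $\nu_0$ with $\|\nu_0-p\|_{TV}\le e^{-2k}/8$ and $\operatorname{Cov}(\nu_0)\preceq2\operatorname{Cov}(p)$. To obtain one, convolve $p$ with a narrow Gaussian and multiply by a wide one.

**Epoch $t=0,\dots,T-1$,** in coordinates where $\nu_t$ is isotropic:

1. Set $x_0=0$ and draw shared points $x_1,\dots,x_r$ from the dictionary distribution of $\nu_t$. Let $\Delta$ be the probability simplex in $\mathbb R^{r+1}$.

2. For $s=1,2,\dots$, while some $\theta\in\Delta$ has $\tilde h_j(\theta)>2\rho$ for all $j<s$:
   - Let $\theta_s$ be the centroid of $P_s=\{\theta\in\Delta:\tilde h_j(\theta)\ge\rho\ \forall j<s\}$. Query $z_s=\sum_i\theta_{s,i}x_i$.
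   - Client $n$ sends $f_n=\min\{F_n(z_s),2N\}$.
   - It picks an affine $\ell_n\le F_n$ with $\ell_n(z_s)\ge\max\{0,f_n-\varepsilon/4\}$. It lets $g_{n,s}$ be $\nabla\ell_n$, scaled down to norm $M$ if longer.
   - It sends the values of $h_{n,s}(x)=\langle g_{n,s},z_s-x\rangle$ at $x_0,\dots,x_r$.
   - The server broadcasts their averages over the clients. These are the vertex values of an affine function $\tilde h_s$ on $\Delta$.

   When the loop ends, the minimax theorem gives public convex weights $\alpha_s$ with $\sum_s\alpha_s\tilde h_s\le2\rho$ on $\Delta$. Client $n$ sets $v_n=-\sum_s\alpha_sg_{n,s}$.

3. Draw shared $\xi_1,\dots,\xi_m\sim\gamma$ and $x'\sim\nu_t$. Client $n$ sends each $\langle v_n,\xi_j\rangle$, and the server broadcasts the signs $\sigma_j$ of the averages. Set
$$w=\frac\eta m\sum_{j=1}^m\sigma_j\xi_j,\qquad \nu_{t+1}(dx)\propto\exp\Big(\langle w,x\rangle-\frac{\delta^2}2|x-x'|^2\Big)\nu_t(dx).\tag{1}$$

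**Output.** Perform two independent runs and return the query with the smallest average reported loss.

The function $\ell_n$ exists because $F_n\ge0$ is the supremum of countably many affine functions, among which we include zero. The client takes the first suitable one. Every $\nu_t$ is regular and log-concave.

## Appendix B: Proofs

We first prove Theorem 4.3 and six lemmas, and then Theorems 4.1, 4.4 and 5.1. Besides KLS, we use these standard facts.

- **(F1)** An isotropic log-concave real variable $X$ has density at most $1$ and satisfies $\mathbb P(|X|>t)\le e^{1-t}$ (Lovász and Vempala, 2007). Expanding the exponential gives $\log\mathbb Ee^{\zeta X}\le\zeta^2$ for $0\le\zeta\le0.1$.
- **(F2)** A halfspace missing the centroid of an $r$-dimensional convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960). A nonnegative affine function on the body is, at the centroid, at least $1/(r+1)$ times its maximum (Minkowski–Radon).
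- **(F3)** Suppose $\nabla^2V\preceq a'I$ and $V'-a|x|^2/2$ is convex, with the value $+\infty$ allowed. The Brenier map from $e^{-V}$ to $e^{-V'}$ is the gradient of a convex function and is $\sqrt{a'/a}$-Lipschitz (Caffarelli, 2000; Kolesnikov, 2011). Also, $e^{-V'}$ has Poincaré constant at most $1/a$ (Brascamp–Lieb).

### B.1 Proof of Theorem 4.3

The conditional law of $X$ given $\Upsilon$ has a $1$-strongly convex potential. By (F3), $0\preceq\nabla S_\Upsilon\preceq I$, so $Z$ is $1$-Lipschitz. For $\xi$ independent of $\Upsilon$ we have $S_\Upsilon(\xi)\sim\nu$. Hence $\mathbb EZ=0$ and $\operatorname{Cov}Z\preceq I$.

**(i)** Let $|v|=1$. The matrix $A=\operatorname{Cov}(X\mid\Upsilon)\preceq I$ is the Jacobian of $\Upsilon\mapsto\mathbb E[X\mid\Upsilon]$. The law of $\Upsilon$ has Poincaré constant at most $\psi^2+1$. By the law of total variance,
$$1\le\mathbb E\,v^\top Av+(\psi^2+1)\,\mathbb E|Av|^2\le(\psi^2+2)\,\mathbb E\,v^\top Av .$$
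The Gaussian Poincaré inequality gives $v^\top Av\le\mathbb E_\xi|\nabla S_\Upsilon v|^2\le\mathbb E_\xi\, v^\top\nabla S_\Upsilon v$. Gaussian integration by parts and Cauchy–Schwarz then yield
$$\frac1{\psi^2+2}\le\mathbb E\langle v,Z\rangle\langle v,\xi\rangle\le3^{1/4}\big(\mathbb E|\langle v,Z\rangle|\big)^{1/2}.$$
Since $\mathbb E\langle v,Z\rangle_+=\frac12\mathbb E|\langle v,Z\rangle|$, part (i) follows.

**(ii)** Write $\nu=e^{-V}$. By (F3), the Brenier map $\mathcal T$ from $\nu$ to $\nu|_K$ is Lipschitz. The change-of-variables formula and convexity of $V$ give, almost everywhere,
$$\kappa=V(\mathcal Tx)-V(x)-\log\det\nabla\mathcal T\ge\langle\nabla V(x),\mathcal Tx-x\rangle-\log\det\nabla\mathcal T .$$
Let $\lambda_j>-1$ be the eigenvalues of $\nabla\mathcal T-I$. Integrating by parts under $\nu$,
$$\kappa\ge\mathbb E\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)\ge\tfrac14\,\mathbb E\sum_j\min\{\lambda_j^2,|\lambda_j|\}.$$
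Splitting the spectrum at $1$ gives $\nabla\mathcal T-I=B_1+B_2$ with
$$\mathbb E\|B_1\|_{HS}^2+\mathbb E\|B_2\|_*\le4\kappa,\tag{2}$$
where $\|\cdot\|_*$ is the nuclear norm.

Put $Y_0(\xi)=\mathbb E_\Upsilon\mathcal T(S_\Upsilon\xi)$. It lies in $K$ by convexity and has mean $b$. The Lipschitz map $u=Y_0-Z$ has Jacobian
$$\nabla u=\mathbb E_\Upsilon\big[(B_1+B_2)(S_\Upsilon\xi)\,\nabla S_\Upsilon(\xi)\big]=:B_1'+B_2'.$$
By Jensen's inequality and $\|\nabla S_\Upsilon\|_{op}\le1$, the pair $B_1',B_2'$ also satisfies (2).

Next, let $Y$ be the Euclidean projection of $Z+b'$ onto $K$, with $b'$ chosen so that $\mathbb EY=b$. To see that $b'$ exists, note that the projection is the gradient of $\chi(z)=\max_{y\in K}\{\langle z,y\rangle-|y|^2/2\}$. The function $b'\mapsto\mathbb E\chi(Z+b')-\langle b,b'\rangle$ is coercive because $b$ is interior to $K$, and any minimizer works.

The residual $\Phi=Z+b'-Y$ is $1$-Lipschitz in $\xi$ and satisfies $\langle\Phi,Y_0-Y\rangle\le0$. Moreover, $Y_0-Y=u+\Phi-b'$ has mean zero. Writing $\Phi_0=\Phi-\mathbb E\Phi$, we obtain
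$$\mathbb E|\Phi_0|^2\le-\mathbb E\langle\Phi_0,u\rangle=-\mathbb E\langle Q,\nabla u\rangle_{HS},\qquad Q=\int_0^\infty e^{-t}\mathcal P_t(\nabla\Phi)\,dt .$$
The equality is the Gaussian covariance identity, with $\mathcal P_t$ the Ornstein–Uhlenbeck semigroup.

We have $\|Q\|_{op}\le1$ pointwise. If $\Phi^{(j)}$ is the degree-$j$ Hermite component of $\Phi$, then $\mathbb E\|Q\|_{HS}^2=\sum_{j\ge1}\mathbb E|\Phi^{(j)}|^2/j\le\mathbb E|\Phi_0|^2$. Therefore
$$\mathbb E|\Phi_0|^2\le\tfrac12\mathbb E|\Phi_0|^2+\tfrac12\mathbb E\|B_1'\|_{HS}^2+\mathbb E\|B_2'\|_*,$$
and (2) gives $\mathbb E|\Phi_0|^2\le8\kappa$. Finally, $\Phi_0=Z-(Y-b)$. ∎

### B.2 Auxiliary Lemmas

**Lemma B.1.** *For log-concave $p$, the set $K=\{F\le F^*\}$ has $p(K)\ge e^{-2k}/4$.*

*Proof.* The function $\phi(t)=\log p(F\le t)$ is right-continuous, and it is concave by the Prékopa–Leindler inequality. Under $p$, the variable $e^{\phi(F)}$ stochastically dominates a uniform variable, so $\mathbb E_pe^{-\phi(F)/2}\le2$. For $D_{KL}(q\|p)\le k$, the Donsker–Varadhan inequality gives $\mathbb E_q\phi(F)\ge-2k-\log4$. By Jensen's inequality, the same bound holds for $\phi(\mathbb E_qF)$. Let $\mathbb E_qF$ decrease to $F^*$. ∎

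The next lemma is close to results of Cattiaux and Guillin (2006). We prove it by the method of Bobkov et al. (2001).

**Lemma B.2.** *If a density $\nu$ has Poincaré constant at most $\psi^2$ and $q\le e^j\nu$ with $j\ge1$, then $W_2(\nu,q)\le8\psi j$.*

*Proof.* For bounded Lipschitz $\phi$, let $u_t(x)=\inf_y\{\phi(y)+|x-y|^2/2t\}$. Then $\partial_tu_t=-|\nabla u_t|^2/2$ almost everywhere. Let $a$ be a $\nu$-median of $u_{1/2}$.

For $t\le1/2$ we have $\nu(u_t\ge a)\ge1/2$. While $D(t)=a-\mathbb E_\nu u_t$ is positive,
$$D'\ge\frac{\operatorname{Var}_\nu u_t}{2\psi^2}\ge\frac{D^2}{4\psi^2}.$$
As $D(1/2)$ is finite, $D(0)\le8\psi^2$.

For $t\ge1/2$, the function $f_t=(u_t-a)_+^{(j+1)/2}$ vanishes on a set of measure at least $1/2$, so $\mathbb E_\nu f_t^2\le2\psi^2\mathbb E_\nu|\nabla f_t|^2$. Thus $y(t)=\mathbb E_\nu(u_t-a)_+^j$ satisfies
$$y'=-\frac{2j}{(j+1)^2}\mathbb E_\nu|\nabla f_t|^2\le-\frac{j}{(j+1)^2\psi^2}\,y^{1+1/j}.$$
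Hence $y(1)^{1/j}\le8j^2\psi^2$. By Jensen's inequality and $q\le e^j\nu$, we have $\mathbb E_q(u_1-a)\le e\,y(1)^{1/j}$. So $\mathbb E_qu_1-\mathbb E_\nu\phi\le30j^2\psi^2$. By Kantorovich duality, the supremum of the left side over $\phi$ is $W_2^2/2$. ∎

For Lemmas B.3–B.6, fix an epoch in which $\nu=\nu_t$ is isotropic and $\nu(K)\ge e^{-\bar k}$. Let $q=\nu|_K$ have mean $b$. Lemma B.2 gives $|b|\le W_2(\nu,q)\le W$. Call a query $z$ *successful* if $F(z)\le F^*+\varepsilon/2$.

**Lemma B.3 (the simplex).** *Let $\mu(v)=\max_{0\le i\le r}\langle v,x_i\rangle$ and $\omega(v)=\sup_{y\in K}\langle v,b-y\rangle$. With probability at least $1/2$,*
$$\mu(v)+2\omega(v)\ge c_0|v|/2\quad\text{for all }v.\tag{3}$$

*Proof.* Let $(x_i,y_i)$ be independent copies of the pair $(Z,Y)$ from Theorem 4.3, and put $u_i=x_i-(y_i-b)$. Since $\mu,\omega\ge0$, we have $\langle v,u_i\rangle_+\le\mu(v)+\omega(v)$. Since $Y-b$ is centered,
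$$\mathbb E\langle v,Y-b\rangle_+=\mathbb E\langle v,b-Y\rangle_+\le\omega(v).$$
Hence $\mathbb E\langle v,u_1\rangle_+\ge c_0|v|-\omega(v)$. By symmetrization and contraction,
$$\mathbb E\sup_{|v|\le1}\Big(\mathbb E\langle v,u_1\rangle_+-\frac1r\sum_{i=1}^r\langle v,u_i\rangle_+\Big)\le2\sqrt{8\bar k/r}\le c_0/4 .$$
By Markov's inequality, this nonnegative supremum is at most $c_0/2$ with probability at least $1/2$. Combining the three bounds gives (3). ∎

**Lemma B.4 (the cuts).** *Each $h_{n,s}$ is at least $-N$ on $K$. If $z_s$ is unsuccessful, then $h_s=\frac1N\sum_nh_{n,s}$ satisfies*
$$h_s(b)\ge\varepsilon/4,\qquad h_s\ge-h_s(b)\ \text{ on }K.\tag{4}$$

*Proof.* We have $h_{n,s}=\lambda_n(\ell_n(z_s)-\ell_n)$ for some $\lambda_n\in(0,1]$. The first claim follows from $\ell_n(z_s)\ge0$ and $\ell_n\le NF\le N$ on $K$.

If no gradient is scaled down, then on $K$,
$$h_s\ge\min\{F(z_s),2\}-\varepsilon/4-F^*\ge\varepsilon/4,$$
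which proves (4).

The first update inserts the factor (1), which persists in all later epochs. So (F3) gives $\operatorname{Cov}(\nu_t)\preceq2\delta^{-2}\operatorname{Cov}(p)$ for all $t$, and $|\nabla\ell_n|\le2G/\delta$. Thus if client $n$ scales its gradient down, then $M=4N^2e^{\bar k}$.

By (F1), the nonnegative variable $h_{n,s}+N$ then has density at most $e^{\bar k}/M$ under $q$. Its mean is therefore at least $Me^{-\bar k}/2=2N^2$. It follows that $h_s(b)\ge N$, while $h_s\ge-N$ on $K$. This again proves (4). ∎

**Lemma B.5 (the search).** *Suppose every $x_i$ is within distance $R$ of $K$. Then Step 2 ends within the limits set in Appendix A. If all its queries are unsuccessful, then $v=\frac1N\sum_nv_n$ satisfies $\langle v,b\rangle\ge\varepsilon/8$. If (3) also holds, then $\langle v,b\rangle\ge c_0|v|/18$.*

*Proof.* Lemma B.4 gives $h_{n,s}(x_i)\ge-H$, so $\tilde h_s\ge-2H$ on $\Delta$. If $\theta$ witnesses the loop condition at step $s$, then
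$$(1-\beta)\theta+\beta\Delta\subseteq P_s .$$
Also, $\tilde h_s(\theta_s)\le\rho/2$. By (F2), each query multiplies the volume of $P_s$ by at most $1-1/e$. That volume is at least $\beta^r\operatorname{vol}\Delta$ whenever a query is made, which bounds the number of queries.

By (F2) again, $\theta_{s,i}\ge\beta/(r+1)$. Since $\sum_i\theta_{s,i}h_{n,s}(x_i)=0$, we get $h_{n,s}(x_i)\le(r+1)H/\beta$. So no number exceeds its limit.

Now let $h=\sum_s\alpha_sh_s$. It has gradient $v$ and inherits (4). It also satisfies $h(x_i)\le5\rho/2\le\varepsilon/8$ for every $i$, including $x_0=0$. Therefore
$$\Gamma:=\langle v,b\rangle=h(b)-h(0)\ge h(b)/2\ge\varepsilon/8 .$$
Moreover,
$$\mu(v)=\max_ih(x_i)-h(0)\le\Gamma,\qquad\omega(v)\le2h(b)\le4\Gamma .$$
Hence (3) gives $9\Gamma\ge c_0|v|/2$. ∎

**Lemma B.6 (steering).** *Fix a unit vector $\hat v$ with $\langle\hat v,b\rangle\ge0$. Let $\nu'$ be the update (1) with the exact signs $\sigma_j=\operatorname{sign}\langle\hat v,\xi_j\rangle$, and put $\zeta=\langle\hat v,w\rangle$. On the event $\zeta\in[\eta/2,\eta]$,*
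$$\mathbb E[\log\nu'(K)\mid\zeta]\ge\log\nu(K)+\tfrac\eta2\langle\hat v,b\rangle-2\eta^2 .$$

*Proof.* Let $\Pi$ be the projection onto $\hat v^\perp$, and write $\bar x=\langle\hat v,x\rangle$. The vector $\Pi w$ is $\mathcal N(0,\delta^2\Pi)$ and is independent of $(\zeta,x')$. Condition on $\zeta$.

Put $U=\Pi x'+\Pi w/\delta^2$, and let $\varphi$ be the $\mathcal N(0,\delta^{-2}\Pi)$ density on $\hat v^\perp$. Then $U$ has density $f(U)=\int\varphi(U-\Pi x)\,\nu(dx)$. The factor in (1) is proportional to
$$e^{\zeta\bar x-\delta^2(\bar x-\bar x')^2/2}\,\varphi(U-\Pi x).$$
The exponent lies between $\zeta\bar x-\delta^2\bar x^2-\delta^2\bar x'^2$ and $\zeta\bar x$. Hence $\nu'(K)\ge\nu(K)\,e^{-\delta^2\bar x'^2}A/B$, where
$$A=\int e^{\zeta\bar y-\delta^2\bar y^2}\,\frac{\varphi(U-\Pi y)}{f(U)}\,q(dy),\qquad B=\int e^{\zeta\bar x}\,\frac{\varphi(U-\Pi x)}{f(U)}\,\nu(dx).$$

By Jensen's inequality and (F1), $\mathbb E\log B\le\log\mathbb E_\nu e^{\zeta\bar x}\le\zeta^2$.

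Couple $y'\sim q$ optimally with $x'$, independently of $w$. Then
$$A=\mathbb E\Big[e^{\zeta\bar y'-\delta^2\bar y'^2}\,\frac{\varphi(U-\Pi y')}{\varphi(U-\Pi x')}\,\Big|\,U\Big].$$
Jensen's inequality gives
$$\mathbb E\log A\ge\zeta\langle\hat v,b\rangle-\delta^2(1+W)^2-\delta^2W^2/2 .$$
Together with $\mathbb E\bar x'^2=1$, the terms in $\delta^2$ total at most $2\delta^2W^2\le\eta^2$. ∎

### B.3 Proof of Theorem 4.1

**Communication.** Every number sent or broadcast takes $O(L)$ bits, and $\log(1/\beta)=O(L)$. An epoch has $O(rL)$ queries, each involving $O(r)$ numbers, followed by $m$ further numbers. Since $r,T=O(k)$ and $m=O(k^2)$, the total is $O(k^3L^2)$.

**Exceptional events.** Let $\kappa_t=-\log\nu_t(K)$. Lemma B.1 and the choice of $\nu_0$ give $1+\kappa_0\le6k$.

Consider an epoch with $\kappa_t\le\bar k$. We call each of the following an *accident*. The last three are considered only after an unsuccessful search, when $|v|\ge\varepsilon/(8W)$ by Lemma B.5. Here $\zeta=\frac\eta m\sum_j|\langle v/|v|,\xi_j\rangle|$.

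| Accident | Probability at most | Reason |
|---|---|---|
| Some $x_i$ is farther than $R$ from $K$ | $2rW^2/R^2$ | $\mathbb E\lVert Z-Y\rVert^2\le8\bar k+W^2$ |
| $\zeta\notin[\eta/2,\eta]$ | $10/m$ | Chebyshev's inequality |
| Some $\lvert\langle v,\xi_j\rangle\rvert\le\rho/2$ | $4mW\rho/\varepsilon$ | The Gaussian density bound |
| Some $\lvert\langle v_n,\xi_j\rangle\rvert>MR$ | $Nm/R^2$ | $\lVert v_n\rVert\le M$ |

Each bound is at most $1/(16T)$. If no accident occurs, then no limit is exceeded and all the signs in Step 3 are exact.

**Progress.** Let $\Psi_t=1+\kappa_t$ until a successful query or an accident has occurred, and $\Psi_t=0$ afterwards. Let $\tau$ be the first $t$ at which $\Psi_t=0$, $\kappa_t>\bar k$, or $t=T$.

For $t<\tau$, condition on the past and on the dictionary. The potential drops by at least $1$ if the search succeeds or one of the first two accidents occurs. Otherwise $\Psi_{t+1}\le1-\log\nu'(K)$, with $\nu'$ as in Lemma B.6. By Lemmas B.5 and B.6, the expected drop is in all cases at least
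$$\frac{\eta c_0}{36}\,\mathbf 1\{(3)\text{ holds}\}-2\eta^2 .$$
By Lemma B.3, its average over the dictionary is at least $\eta c_0/72-2\eta^2=\eta^2$.

Thus $\Psi_{t\wedge\tau}+\eta^2(t\wedge\tau)$ is a nonnegative supermartingale. Its final value is at least $\bar k$ if $\Psi_\tau\ne0$, so this event has probability at most $6k/\bar k=1/4$. Accidents before time $\tau$ have total probability at most $1/4$. Each run therefore makes a successful query with probability at least $1/2$, and one of the two runs does so with probability at least $3/4$.

**Output.** In that case, the selected query has average truncated loss at most $F^*+\varepsilon/2+\rho<2$. None of its losses was truncated at $2N$, so $F(\hat x)\le F^*+\varepsilon$. ∎

### B.4 Proof of Theorem 4.4

The notation here is independent of Appendix A.

**Setup.** Let $K=\{F\le F^*+\varepsilon/2\}$. By Markov's inequality, a feasible distribution with expected loss at most $F^*+\varepsilon/4$ gives $K$ mass at least $\varepsilon/6$. Data processing then gives $p(K)\ge e^{-\bar k}$ with $\bar k=12k/\varepsilon$.

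Let $q=p|_K$. For any distribution $\mu$, write $\mu_s=\mu*\mathcal N(0,sI)$. Lemma B.2 gives $W_2(p_1,q_1)\le W:=8\psi_p\bar k$. We use the relative de Bruijn identity (Verdú, 2010),
$$\frac d{ds}D_{KL}(\mu_s\|\mu_s')=-\frac12\mathbb E_{\mu_s}|\nabla\log(\mu_s/\mu_s')|^2,$$
valid for distributions with finite second moments. With the convexity of the divergence, it gives
$$\int_2^3\mathbb E_{\mu_s}|\nabla\log(\mu_s/\mu_s')|^2\,ds\le2D_{KL}(\mu_2\|\mu_2')\le W_2(\mu_1,\mu_1')^2.\tag{5}$$

**The potential.** Let $a_s(y)$ and $b_s(y)\in K$ be the posterior means of $X$ given $X+\sqrt s\,\xi=y$, under the priors $p$ and $q$. By Tweedie's formula,
$$u_s:=b_s-a_s=s\nabla\log(q_s/p_s).$$
Draw $s$ uniformly from $[2,3]$ and then $\Upsilon=X+\sqrt s\,\xi\sim p_s$. Define
$$\Psi(w)=\mathbb E\big[s\log(q_s/p_s)(\Upsilon+w)\big].$$
Then $\Psi\le3\bar k$, and $\Psi(0)\ge-3W^2/2$ by (5). Hence $\Psi-\Psi(0)\le2W^2$.

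Put $R=300GW^2/\varepsilon$ and $D=12R$, and let $|w|\le R$. Apply (5) with $\mu$ the translate of $p$ by $w$, once with $\mu'=p$ and once with $\mu'=q$. This yields
$$\big(\mathbb E|u_s(\Upsilon+w)|^2\big)^{1/2}\le3(W+2|w|)\le D .$$
We have $\nabla\Psi(w)=\mathbb E\,u_s(\Upsilon+w)$. By Gaussian integration by parts, $\nabla^2\Psi(w)=\mathbb E[u_s(\Upsilon+w)\,\xi^\top/\sqrt s]$, which has operator norm at most $D$.

**The protocol.** Set
$$\eta=\frac{\varepsilon}{8DG^2},\qquad T=\Big\lceil\frac{256W^2}{\eta\varepsilon}\Big\rceil,\qquad J=\big\lceil(16GD/\varepsilon)^2\big\rceil,\qquad w_0=0 .$$
At step $t<T$, the parties publish $J$ independent copies of $(s,\Upsilon+w_t)$, as described below. They query the average $z_t$ of the points $a_s(\Upsilon+w_t)$.

Let $g_t$ be the average of the clients' subgradients at $z_t$, and set $w_{t+1}=w_t-\eta g_t$. Each client keeps its own share, so $w_t=\frac1N\sum_nw_{n,t}$ with $|w_{n,t}|\le R$. Losses are reported as in Appendix A, to precision $\varepsilon/8$, and the best query is returned.

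**Progress.** Let $\bar u_t$ be the corresponding average of $u_s(\Upsilon+w_t)$. Then $z_t+\bar u_t\in K$. If $F(z_t)>F^*+3\varepsilon/4$, convexity gives $-\langle g_t,\bar u_t\rangle\ge\varepsilon/4$. In that case,
$$\Psi(w_{t+1})-\Psi(w_t)\ge\tfrac3{16}\eta\varepsilon-\eta G\,|\bar u_t-\nabla\Psi(w_t)| .$$
The last term has expectation at most $\eta GD/\sqrt J\le\eta\varepsilon/16$.

Let $\tau\le T$ count the steps before the first query with $F(z_t)\le F^*+3\varepsilon/4$. Summing over these steps,
$$2W^2\ge\tfrac3{16}\eta\varepsilon\,\mathbb E\tau-\tfrac1{16}\eta\varepsilon T .$$
Hence $\mathbb P(\tau=T)\le3/8$.

**Publishing a sample.** Since $s\ge2$, it suffices to publish a sample of $\mathcal N(w_t,I)$ and add it to a shared sample of $p_{s-1}$. We obtain it as $m^{-1/2}$ times a sum of $m$ independent samples of $\mathcal N(w_t/\sqrt m,I)$.

Each of these is produced by rejection sampling. For a shared $\xi\sim\gamma$, client $n$ sends $\langle w_{n,t},\xi\rangle/\sqrt m$, clipped to $[-1,1]$ and rounded to a multiple of $\rho$, where $1/\rho$ is an integer. The server accepts with probability $e^{\ell-1}\ge e^{-2}$, where $\ell$ is the average received, and broadcasts its decision.

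Without clipping and rounding, the weight $e^\ell$ would give exactly the target law. Clipping occurs with probability at most $2Ne^{-m/(2R^2)}$. By Cauchy–Schwarz, for $m\ge R^2$ the accepted sample is within total variation $O(\rho+\sqrt N\,e^{-m/(4R^2)})$ of its target.

Choose $m=O(R^2\log(NRTJ))$ and $1/\rho=O(TJm)$ with large enough constants. The accumulated error is then at most $1/16$. By Markov's inequality, capping the total number of trials at $16e^2TJm$ adds at most $1/16$. A run thus succeeds with probability at least $1/2$, and two runs suffice. All parameters are polynomial in $k,\psi_p,G,1/\varepsilon$ and $\log N$. ∎

### B.5 Proof of Theorem 5.1

We use two classical bounds for randomized protocols. Set disjointness on $J$ elements needs $\Omega(J)$ bits (Razborov, 1992). Recovering a requested bit of a $J$-bit string from a one-way message also needs $\Omega(J)$ bits (Kremer et al., 1999).

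**(a)** Cover $\mathbb R^d$ by $J=\lfloor e^k\rfloor$ parallel closed slabs of mass $1/J$, and give the client a uniformly random one. Each point lies in at most two slabs. For fixed randomness, a $B$-bit protocol has at most $2^{B+1}$ outputs. Its success probability is therefore at most $2^{B+2}/J$.

**(b)** Choose $J=\lfloor e^k/2\rfloor$ disjoint closed intervals of length $1/(2J)$. Encode each of two sets $S_1,S_2\subseteq[J]$ by the corresponding union of intervals. If the sets intersect, the unions share mass at least $e^{-k}$. Running the protocol and checking its output with two more bits solves disjointness.

**(c)** Let $J=\lfloor e^{k-1}\rfloor$ and $p=\operatorname{Bern}(1/J)^{\otimes J}$. Each basis vector $e_i$ has mass at least $e^{-k}$. For nonempty $S_n\subseteq[J]$, let $F_n$ be the distance to $\operatorname{conv}\{e_i:i\in S_n\}$.

If $S_1$ and $S_2$ intersect, then $F^*=0$. Otherwise the two convex hulls are at distance at least $2/\sqrt J$, so $F\ge1/\sqrt J$ everywhere. With $\varepsilon=1/(2\sqrt J)$, checking the output with $O(\log J)$ more bits solves disjointness.

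**(d)** Let $p$ be uniform on $[-2,2]^2\times[-1,1]$, with coordinates $(s,t,w)$. Put
$$J=\lfloor e^{k/3}/16\rfloor,\qquad a=\frac1{4J^2},\qquad \ell_j(s)=s^2-(s-j/J)^2 .$$
Each $\ell_j$ is affine. For a string $\sigma\in\{\pm1\}^J$ and an index $i$, give the clients the convex sets
$$C_1=\{t\ge\ell_j(s)+a\sigma_jw\ \ \forall j\},\qquad C_2=\{t\le\ell_i(s)-a/2\}.$$
When $|s-i/J|\le1/(4J)$, we have $\ell_j\le\ell_i-2a$ for all $j\ne i$. So $C_1\cap C_2$ contains the region
$$|s-i/J|\le\tfrac1{4J},\qquad-1\le\sigma_iw\le-\tfrac34,\qquad\tfrac a2\le\ell_i(s)-t\le\tfrac{3a}4 .$$
This region has mass $(16J)^{-3}\ge e^{-k}$.

Every point of $C_1\cap C_2$ has $\sigma_iw\le-1/2$, and so reveals $\sigma_i$. A party who knows $i$ can simulate both the second client and the server. The first client's message must therefore have $\Omega(J)$ bits. ∎
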